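# The false-alarm law of Ensemble Binary Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Binary Segmentation (EBS) runs Binary Segmentation (BS) on $M$ random sub-intervals of a series of length $T$ and reports the locations that receive at least $k$ votes. Its vote threshold has so far been chosen by simulation. We ask how many votes noise can collect, and find the limit law. Let the CUSUM threshold $u$ tend to infinity with $u^2=o(\log T)$. On a series without change, EBS reports nothing with probability
$$\exp\{-2u\varphi(u)\,\vartheta_kM/(k-1)\}+o(1),$$
uniformly in $2\le k\le M$. Here $\varphi$ is the standard normal density and $\vartheta_k\in[3/4,1)$ is an explicit constant. This is the Darling–Erdős formula for a single BS run, with $\log T$ replaced by $\vartheta_kM/(k-1)$. With or without true change-points, false detections occur singly or in pairs, and their number has a compound Poisson limit. The results concern the full recursive algorithm. They extend to strongly mixing noise when nearby votes are pooled.

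## 1 Introduction

Binary Segmentation (Vostrikova, 1981; Venkatraman, 1992) splits a series where the CUSUM statistic is largest, provided that it exceeds a threshold, and then repeats the search on both parts. Fryzlewicz (2014) improved its power by searching over random intervals. Korkas (2020), working with irregularly spaced data, used random intervals differently. His method, EBS, applies the whole BS recursion to each interval and lets the runs vote.

The purpose of the vote is to discard false detections. Korkas notes that these are hard to control theoretically, and selects the vote threshold by simulation. He also records a referee's doubt about using votes as a measure of importance. Both issues turn on one question: how many votes can a location receive when there is no change there?

For a single run, the probability of a false alarm is classical. With independent standard Gaussian noise and a threshold $u\to\infty$, the theorem of Darling and Erdős (1956), in the form given by Yao and Davis (1986), states that
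$$P(\text{BS makes no split})=\exp\{-2u\varphi(u)\log T\}+o(1).\tag{1}$$
Fang, Li and Siegmund (2020) approximate the false-alarm probabilities of several other procedures, none of which involves voting.

Less is known about votes. Meinshausen and Bühlmann (2010) bound the number of false selections under an exchangeability assumption, and Wang and Hsieh (2021) give a bound of a similar kind for change-points. Prabashwara et al. (2026) show that a vote among consistent detectors is consistent. We know of no limit distribution for the votes of a segmentation ensemble. The runs of EBS share their data, so their errors are dependent, and each false split changes the segments that the run examines afterwards.

In this work we obtain that distribution. Requiring even two votes removes the sample size from (1). For fixed $M$ and $k$, a large constant threshold keeps the false-alarm probability of EBS small as $T\to\infty$, although each individual run raises a false alarm with probability tending to one.

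The proof has three parts. A percolation argument, adapted from Gouéré (2008), shows that chains of small false splits cannot travel far. The votes that matter then come from isolated high values of the standardised increments of the noise. Such values were studied by Aldous (1989), Siegmund and Venkatraman (1995) and Kabluchko (2007). We analyse them by the method of Pickands (1969), measuring sojourn sets as in Berman (1982). Finally, a concave majorant argument shows that different runs choose exactly the same location.

Section 2 gives the model. Section 3 describes the algorithm, states the results and discusses calibration, and Section 4 concludes. All proofs are in the supplementary material that follows.

## 2 Model and assumptions

We observe
$$y_t=f_t+z_t,\qquad 1\le t\le T.$$
The signal $f_t$ is piecewise constant with a fixed number $N\ge0$ of change-points $\eta_1<\dots<\eta_N$, so that $f_{\eta_i}\ne f_{\eta_i+1}$. Its levels do not depend on $T$, and the ratios $\eta_i/T$ converge to distinct points of $(0,1)$. Write $S(t)=z_1+\dots+z_t$. We assume the following for some $\gamma\in(0,1/4]$.

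**(A1)** The sequence $z_t$ is strictly stationary and centred, and its strong mixing coefficients satisfy $\alpha(n)\le Cn^{-\gamma}$.

**(A2)** For each $n$ it can be coupled with a standard Brownian motion $W$ so that
$$P\Big(\max_{t\le n}|S(t)-W(t)|>n^{1/2-\gamma}\Big)\le Cn^{-\gamma}.$$

**(A3)** If $N\ge1$, there is a sequence $\Lambda=T^{o(1)}\ge 1$ such that, with probability tending to one, $|S(b)-S(a)|\le\Lambda\sqrt{b-a}$ for all $0\le a<b\le T$.

Assumption (A2) normalises the long-run variance to one. Independent standard Gaussian noise satisfies all three assumptions. So does any centred, bounded, stationary and geometrically mixing sequence with unit long-run variance. For such sequences, (A2) follows from the polynomial Prokhorov rates of Kanagawa (1982) and Gorodetskii (1984), and (A3) from the moment bounds of Yokoyama (1980).

Korkas applies EBS to $\log(U_t+\epsilon)$, where $U_t$ is a bounded residual of an autoregressive conditional duration (ACD) model with exponential innovations $\varepsilon_t$. Suppose there is no change. With the true coefficients, $U_t=\varepsilon_t/(1+\epsilon\varepsilon_t)$, so the input is independent with a bounded density. With other fixed coefficients it is a bounded function of a geometrically mixing process (Carrasco and Chen, 2002). After scaling, both cases are covered whenever the long-run variance is positive.

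## 3 The segmentation algorithm and its false alarms

### 3.1 The Binary Segmentation algorithm

For integers $s<b<e$, let
$$\mathbb Y_{s,e}^b=\sqrt{\frac{(b-s)(e-b)}{e-s}}\left(\frac1{b-s}\sum_{t=s+1}^by_t-\frac1{e-b}\sum_{t=b+1}^ey_t\right).$$
On the segment $(s,e]$, BS stops if $\max_b|\mathbb Y_{s,e}^b|\le u$. Otherwise it outputs a maximiser $b$, with ties broken by any rule, and continues on $(s,b]$ and $(b,e]$. The threshold $u=u_T$ is the $\pi_T$ of Korkas.

### 3.2 The Ensemble Binary Segmentation algorithm

For $m=1,\dots,M$, draw two uniform points of $[0,T]$, independently of everything else, and order them as $s_m<e_m$. Let $\mathcal D_m$ be the output of BS on $(\lfloor s_m\rfloor,\lceil e_m\rceil]$. Given a tolerance $w\ge0$, define
$$V(b)=\#\{m:\mathcal D_m\cap[b-w,b+w]\ne\emptyset\},\qquad \widehat{\mathcal B}=\Big\{b\in\bigcup_m\mathcal D_m:V(b)\ge k\Big\}.$$
The original algorithm has $w=0$ and $k=\lceil\pi_{thr}M\rceil$.

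### 3.3 Theoretical properties of the vote

We impose two further conditions.

**(B1)** $u\to\infty$ and $u^2=o(\log T)$.

**(B2)** Either (i) $w=0$ and the $z_t$ are independent, with unit variance and a bounded density; or (ii) $w=T^{1-\gamma}$.

Condition (B1) allows arbitrarily slow growth. It also covers thresholds of order $\sqrt{\log\log T}$, which by (1) is the order of a null quantile of the largest CUSUM statistic.

To define the constant in the limit, let $R(x)=\|B(x)+|x|\mathbf e/2\|$ for $x\in\mathbb R$. Here $B$ is a two-sided Brownian motion in $\mathbb R^3$ and $\mathbf e$ is a unit vector. Take two copies $R_1,R_2$ of $R$, a standard exponential variable $\zeta$, and two Gamma$(k,1)$ variables $\Gamma_1,\Gamma_2$, all independent. Put
$$A_i=\operatorname{Leb}\{x:R_i(x)<\zeta\},\qquad H_i=\frac{(k-1)A_i}{\Gamma_i},\qquad \vartheta_k=1-\frac14E\frac{H_1H_2}{H_1+H_2}.$$
For $k=\infty$, set $H_i=A_i$.

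**Proposition 1.** *We have $EH_i=2$ and $3/4\le\vartheta_k<1$ for $2\le k\le\infty$. Moreover, $\vartheta_k\to\vartheta_\infty$ and $\vartheta_\infty\le4/5$.*

Throughout, write
$$\rho=2u\varphi(u),\qquad \lambda_T=\frac{\rho M}{k-1}.$$

**Theorem 1.** *Suppose that $N=0$ and that (A1), (A2), (B1) and (B2) hold. Then*
$$\sup_{2\le k\le M<\infty}\Big|P(\widehat{\mathcal B}=\emptyset)-\exp(-\vartheta_k\lambda_T)\Big|\longrightarrow0.$$

Since $u$ may grow arbitrarily slowly, a diagonal argument gives the same conclusion when first $T\to\infty$ with $u$ fixed, and then $u\to\infty$.

The form of $\lambda_T$ has a simple explanation. In the limit, the probabilities $v$ with which a run votes for the various false locations have intensity $\rho v^{-2}dv$, and
$$\int_0^\infty P\{\operatorname{Poisson}(Mv)\ge k\}\,\rho v^{-2}\,dv=\frac{\rho M}{k-1}.$$
The factor $\vartheta_k$ appears because one excursion of the noise can attract votes to both of its ends. The next theorem makes this precise.

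### 3.4 Post-processing

Korkas post-processes $\widehat{\mathcal B}$ by keeping the point with most votes, deleting all others within a distance $\Delta$ of it, and repeating. Let $\widehat N$ be the number of points kept.

**Theorem 2.** *Suppose that (A1)–(A3), (B1) and (B2) hold. Let $k\to k_0\in\{2,3,\dots,\infty\}$, $k/M\to0$ and $\lambda_T\to\lambda\in[0,\infty)$. Let $P_1$ and $P_2$ be independent Poisson variables with means $(2\vartheta_{k_0}-1)\lambda$ and $(1-\vartheta_{k_0})\lambda$.*

*(i) If $T\rho^{5/4}\le\Delta\ll T\rho u^2$, then $\widehat N-N$ converges in distribution to $P_1+2P_2$, which has mean $\lambda$.*

*(ii) If $T\rho u^2\ll\Delta\ll T$, then $\widehat N-N$ converges in distribution to $P_1+P_2$, which is Poisson with mean $\vartheta_{k_0}\lambda$.*

*In both cases, with probability tending to one, exactly one point is kept within $44T\rho^{3/2}$ of each $\eta_i$.*

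The variable $P_2$ counts false segments, of length of order $T\rho u^2$, with both ends reported. For $k_0=\infty$, Proposition 1 shows that between a quarter and a third of all false alarms are of this kind.

### 3.5 Choice of threshold and parameters

To obtain asymptotic level at most $\alpha_0$, it suffices to choose $u$, $M$ and $k\ge2$ with
$$2u\varphi(u)\frac M{k-1}\le-\log(1-\alpha_0).\tag{2}$$
This rule ignores $\vartheta_k$, and so overstates the rate of false alarms by a factor of at most $4/3$. Equivalently, if the largest count is $V_{\max}\ge2$, then $1-\exp\{-\rho M/(V_{\max}-1)\}$ is an asymptotically valid p-value for the hypothesis of no change.

Votes are monotone in the threshold. Theorem 1 therefore remains true when the scale of the noise is estimated with relative error $o_p(u^{-2})$.

Comparison with (1) shows that voting lowers the rate of false alarms when $\vartheta_kM/(k-1)<\log T$, and raises it otherwise. For the defaults $M=500$ and $k=25$ of Korkas, the left side lies between 15.6 and 20.9, whereas $\log2000\approx7.6$. His three stationary models with $T=2000$ gave rates of 2%, 4% and 9% for BS, against 4%, 8% and 9% for EBS. With these defaults, (2) gives $u\approx3.77$ at the 5% level. These figures are only indicative, since our results are asymptotic and we have run no simulations.

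## 4 Conclusion

We have found the limit law of the false detections of EBS. It calibrates the CUSUM threshold and the vote threshold jointly, without reference to $T$, and it turns the largest vote count into a p-value. We have not treated exact voting ($w=0$) under dependence, estimated ACD coefficients, or noise whose law changes at the change-points.

## Supplementary material: proofs

### S.1 Notation

"With high probability" (whp) means with probability tending to one. By (B1), every fixed power of $u$ is $\rho^{o(1)}$, and $T^{-c}=o(\rho^C)$ for all constants $c,C>0$. Let $\ell_*$ be the largest power of 8 not exceeding $T\rho^{3/2}$. We use the scales
$$d=22\ell_*\ \ll\ D_1=T\rho^{5/4}\ \ll\ h_*=T\rho u^2\ \ll\ D_2=T\rho^{3/4}\ \ll\ D_3=T\rho^{1/4}.$$

By (A2) there is a two-sided Brownian motion $W$ such that whp
$$\sup_{0\le t\le T}|S(\lfloor t\rfloor)-W(t)|\le2T^{1/2-\gamma}.\tag{3}$$
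The random intervals are independent of $(z,W)$. Put $X(a,b)=\{W(b)-W(a)\}/\sqrt{b-a}$. Let $\mathbb S$ and $\mathbb W$ be the CUSUM statistics of the increments of $S$ and $W$. Then
$$\mathbb W_{s,e}^b=\sqrt{\frac{e-b}{e-s}}\,X(s,b)-\sqrt{\frac{b-s}{e-s}}\,X(b,e),\tag{4}$$
and similarly for $\mathbb S$. We call $[s,b]$ and $[b,e]$ the *arms* of the statistic, and $s$ and $e$ their *outer ends*.

A *cell* is the family of intervals with length in $[h,2h]$ inside a given window of length $4h$. By scaling, the supremum of $|X|$ over a cell has bounded mean. Borell's inequality states that a centred Gaussian family with variances at most $\sigma^2$ satisfies $P(\sup>E\sup+x)\le e^{-x^2/(2\sigma^2)}$. It gives the following bound.

**(G)** Consider linear combinations, with coefficients in $[-1,1]$, of at most four variables $X(I)$, where each $I$ ranges over a given cell. For fixed $x,\sigma>0$, the probability that some such combination of variance at most $\sigma^2$ exceeds $x(u-1)$ is at most $\rho^{x^2/\sigma^2-o(1)}$.

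We also use the representation
$$\mathbb Y_{s,e}^t=\frac{\tilde Y(t)}{g(t)},\qquad g(t)=\sqrt{\frac{(t-s)(e-t)}{e-s}},\qquad g''\le-2T^{-3/2}.\tag{5}$$
Here $\tilde Y(t)=\sum_{j=s+1}^t(y_j-\bar y)$, and $\bar y$ is the mean over $(s,e]$.

### S.2 Chains of short intervals

Let $v=u-5\sqrt u$. An interval $[a,b]$ with integer ends is *rough* if $|S(b)-S(a)|>v\sqrt{b-a}$, or if $|\mathbb S_{a,b}^t|>v$ for some $t$ with both arms of length at least $(b-a)/u$.

**Lemma 1.** *Consider the union of the rough intervals of length at most $\ell_*$.*

*(a) Whp all its components in $[0,T]$ are shorter than $10\ell_*$.*

*(b) A given integer lies in a component of length at least $T\rho^3$ with probability at most $\rho^{1-o(1)}$.*

*Proof.* Let $\ell$ range over the powers of 8. Let $q(\ell)$ be the probability that a rough interval with length in $(\ell/8,\ell]$ meets $[0,\ell]$. Let $p(\ell)$ be the probability that rough intervals of length at most $\ell$ cover $[0,\ell]$.

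Every statistic involved in $q(\ell)$ is at most $C\sqrt{u/\ell}$ times the oscillation of $S$ on $[-\ell,2\ell]$. By (A2), this oscillation divided by $\sqrt\ell$ is tight. Hence $\sup_\ell q(\ell)\to0$.

For $\ell\ge T^{1/4}$, (A2) places these statistics within 1 of their Brownian versions, except with probability $CT^{-\gamma/4}$. The Brownian versions have unit variance, and their supremum has mean at most $C\sqrt u$. Borell's inequality gives $q(\ell)\le\rho^{1-o(1)}$, uniformly in such $\ell$.

The coverings of $[0,\ell]$ and $[7\ell,8\ell]$ by rough intervals of length at most $\ell$ depend on observations at least $4\ell$ apart. Therefore
$$p(8\ell)\le q(8\ell)+p(\ell)^2+\alpha(4\ell).$$
Fix $\ell_0$ with $\alpha(4\ell_0)\le1/16$. Since $p(\ell_0)\le\sum_{\ell\le\ell_0}q(\ell)\to0$, induction gives $p(\ell)\le1/4$ for all $\ell\ge\ell_0$ once $T$ is large. Thus $p(8\ell)\le p(\ell)/4+\rho^{1-o(1)}$ for $\ell\ge T^{1/4}$. Iterating, $p(\ell)\le\rho^{1-o(1)}$ for $\ell\ge T^{1/2}$.

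A component of length $10\ell_*$ covers $[j\ell_*,(j+8)\ell_*]$ for one of $O(\rho^{-3/2})$ integers $j$. For each $j$ this has probability at most $p(\ell_*)^2+\alpha(4\ell_*)\le\rho^{2-o(1)}$, which proves (a). For (b), take $\ell\in(T\rho^3/16,T\rho^3/2]$. The probability is at most $2p(\ell)+2\sum_{\ell<\ell'\le\ell_*}q(\ell')$, and the sum has $O(u^2)$ terms. ∎

### S.3 High standardised increments

Put $u_\pm=u\pm u^{-2}$. An *exceedance* is an interval $(a,b)\subset[-T,2T]$ with $|X(a,b)|>u_-$, and its sign is that of $X(a,b)$. Two exceedances $I,I'$ are *aligned* if they have the same sign and their correlation $r=|I\cap I'|/\sqrt{|I||I'|}$ exceeds $1/2$. Their lengths then differ by a factor less than 4.

We also regard intervals as points of the plane, with the maximum norm. For $h$ a power of 2, an *$h$-box* is a square of the grid of mesh $h/u^2$ that meets $\{h\le b-a\le2h\}$. There are at most $CTu^4/h$ relevant $h$-boxes.

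**Lemma 2.** *Let $Q$ be an $h$-box.*

*(a) $Q$ contains an exceedance with probability at most $C\rho/u^2$. Hence the expected number of such $h$-boxes is at most $Ch_*/h$.*

*(b) For $L\ge0$,*
$$\sum_{Q'}P(Q,Q'\text{ contain aligned exceedances at distance at least }Lh/u^2)\le Ce^{-cL}\rho/u^2.$$

*(c) Two given cells contain a non-aligned pair of exceedances with probability at most $\rho^{4/3-o(1)}$.*

*Proof.* Let $\Xi$ be a centred Gaussian field with unit variance. Suppose that for some $p_0$ we have $\operatorname{Var}(\Xi_p-\Xi_{p_0})\le C/u^2$ and $E\sup_p|\Xi_p-\Xi_{p_0}|\le C/u$. Write $\Xi_p=r_p\Xi_{p_0}+\Xi'_p$, where $\Xi'$ is independent of $\Xi_{p_0}$ and $1-C/u^2\le r_p\le1$. For $u'\in[u/2,2u]$ and $x>0$, Borell's inequality gives
$$P(\sup\Xi>u'\mid\Xi_{p_0}=u'-x/u)\le P\{\sup\Xi'>x/(2u)\}\le Ce^{-cx^2}.\tag{6}$$
Integrating, $P(\sup\Xi>u')\le C\varphi(u')/u$. Applied to $X$ on $Q$, this proves (a).

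The same bound applies to $\{X(I)+X(I')\}/\sqrt{2+2r}$ on $Q\times Q'$. If $r\le1-\delta$ there, take $u'=2u_-/\sqrt{4-2\delta}$. The two boxes then contain exceedances of the same sign with probability at most $Ce^{-\delta u^2/4}\rho/u^2$.

Now $1-r\ge|I\triangle I'|/\{4\max(|I|,|I'|)\}$. The boxes relevant to (b) have scale comparable to $h$ and lie within $Ch$ of $Q$. There are $O(j+1)$ of them at a distance between $jh/u^2$ and $(j+1)h/u^2$, and for these we may take $\delta=cj/u^2$. Summing over $j$ proves (b).

For (c), the signed sum of a non-aligned pair exceeds $2u_-$ and has variance at most 3. Apply (G). ∎

**Lemma 3.** *Whp the exceedances of length at least $h_*/u$ have the following properties.*

*(a) None is longer than $uh_*$, and none lies within $2D_3$ of $0$, $T$ or a change-point.*

*(b) Any two that lie within $u^2h_*$ of each other on the line are aligned. Their corresponding ends differ by at most $u^{-3/2}$ times the length of either.*

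*Proof.* By Lemma 2(a), part (a) fails with probability $O(1/u+uD_3/T)$. Given (a), Lemma 2(c) and a union bound over $\rho^{-1-o(1)}$ pairs of cells exclude non-aligned pairs. By Lemma 2(b) with $L=\sqrt u$, the last assertion fails with probability at most $Cue^{-c\sqrt u}$. ∎

An exceedance $(a,b)$ of length $h$ is a *peak* if it maximises $|X|$ over the square
$$\mathcal N=\{(a',b'):|a'-a|\le h/u,\ |b'-b|\le h/u\}.$$
On the event of Lemma 3, every exceedance in $[0,T]$ of length at least $2h_*/u$ lies in the square of a peak. This peak is almost surely unique, because the maximiser of $|X|$ over any rational rectangle is almost surely unique.

Let $J_1^\pm$ and $J_2^\pm$ be the projections of $\mathcal N\cap\{|X|>u_\pm\}$ onto the first and second coordinates. For fixed $K>1$, a *$K$-peak* is a peak with $a\in[0,T]$ and $h/h_*\in[1/K,K]$.

We need one published identity. Let $Z(x)=B(x)-|x|/2$, with $B$ a two-sided real Brownian motion, and let $\hat x$ be its maximiser. Then
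$$E\big[e^{Z(\hat x)};\ \hat x\in dx,\ Z(\hat x)-Z(\hat x+\cdot)\in F\big]=\tfrac12P(R\in F)\,dx,\qquad E\!\int_{\mathbb R}e^{-R(x)}dx=2.\tag{7}$$
See Engelke and Ivanovs (2014, Corollary 1, Section 2.4.3 and Remark 2) and Engelke, Kabluchko and Schlather (2011). In those papers, each half of $R$ appears as Brownian motion with drift $1/2$ conditioned to stay positive. Rogers and Pitman (1981) identify that process with ours.

By time inversion, $R(x)/|x|$ is, on each half-line, the norm at time $1/|x|$ of a three-dimensional Brownian motion started away from the origin. It is therefore bounded below. By (7), there is almost surely a random $c_0>0$ with
$$Z(\hat x)-Z(x)\ge c_0|x-\hat x|\quad\text{for all }x.\tag{8}$$

**Lemma 4.** *Fix $K$.*

*(a) Over the $K$-peaks, the points $(a/T,\ |J_1^\pm|/(T\rho),\ |J_2^\pm|/(T\rho))$ converge in distribution, jointly in $\pm$, to the points $(x,\tau A_1,\tau A_2)$. The pairs $(x,\tau)$ form a Poisson process on $[0,1]\times[1/K,K]$ with intensity $\frac14dx\,\tau^{-2}d\tau$, and each carries an independent copy of $(A_1,A_2)$.*

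*(b) Whp every $K$-peak has $|X(a,b)|\le u+1$ and the following property. Let $\sigma$ be its sign and let $\kappa_0=u/(2\sqrt h)$. There is a $\theta$ with $|\theta-b|\le h/4$ such that*
$$\sigma\{W(t)-W(\theta)\}\le\kappa_0(t-\theta)-u^{-1/2}\kappa_0|t-\theta|\qquad\text{for }|t-b|\le h/2.\tag{9}$$
*The time-reversed statement holds at $a$.*

*Proof.* Constants in this proof may depend on $K$. Tile the plane by squares $Q=[a_0-T\rho,a_0]\times[b_0,b_0+T\rho]$. Consider a sequence of squares for which $h_0=b_0-a_0$ satisfies $h_0/h_*\to\tau$. By symmetry it suffices to treat positive peaks.

Write $X(a_0,b_0)=u+\xi/u$. The density of $\xi$ is $u^{-1}\varphi(u)e^{-\xi-\xi^2/(2u^2)}$. Given $\xi$, realise $W$ by adding a constant drift on $[a_0,b_0]$ to a free Brownian motion. In this coupling, for $x\ge-u^2$,
$$\frac u{\sqrt{h_0}}\{W(b_0+xh_0/u^2)-W(b_0)\}-\frac x2=Z_2(x)+\epsilon_T\min(x,0),\tag{10}$$
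where $Z_2$ is a copy of $Z$ and $\epsilon_T=O_p(1/u)$. The same holds at $a_0$ in reversed time, with a copy $Z_1$. The two copies are independent on $[-u^2/2,\infty)$. Consequently, locally uniformly,
$$u\{X(a_0-x_1h_0/u^2,\ b_0+x_2h_0/u^2)-u\}\ \Rightarrow\ \xi+Z_1(x_1)+Z_2(x_2).$$
In these coordinates $Q$ tends to $[0,1/\tau]^2$.

By Lemma 2(b) and (c), we may ignore exceedances outside the local window $[-L,L]^2$, at a cost of $\{Ce^{-cL}+o(1)\}\rho/u^2$ in probability. Within the window, the location, height and marks of the peak are almost surely continuous functionals of the limit field. This is because $Z$ has a unique maximiser and its level sets have measure zero.

Bound (6) permits dominated convergence in $\xi$. Let $T\to\infty$ and then $L\to\infty$, and substitute $\zeta=\xi+\max Z_1+\max Z_2$. For continuity sets $F$, identity (7) gives
$$P(Q\text{ contains a positive peak with marks in }F)=\frac{\varphi(u)}u\left[\frac1{4\tau^2}P\{(\tau A_1,\tau A_2)\in F\}+o(1)\right].$$
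The number of squares per element $dx\,d\tau$ is $u^2/\rho$, and there are two signs. Since $2\{\varphi(u)/u\}(u^2/\rho)=1$, the mean measure converges as claimed.

Next, cut $[0,T]$ into blocks of length $u^2h_*$. The expected number of $K$-peaks within $3Kh_*$ of a block boundary tends to zero. The remaining peaks and their marks are independent between blocks. The first-moment bounds in the proof of Lemma 3(b) show that the expected number of pairs of distinct $K$-peaks sharing a block tends to zero. The Poisson limit theorem for independent rare events proves (a).

For fixed $\xi$, (8) and (10) show that (b) fails for a peak in $Q$ with conditional probability tending to zero. Here $\theta$ corresponds to the maximiser of $Z_2$, and $h/h_0=1+O(u^{-2})$. Dominated convergence and summation over the squares prove (b). ∎

### S.4 The true change-points

Call a run *admissible* if both its endpoints are at least $T\rho^2$ from every change-point. Let $r_T=C_1\Lambda^2\rho^{-8}=T^{o(1)}$, with $C_1$ large. A segment is *active* if it contains a change-point farther than $r_T$ from both of its ends. When $N=0$, every run is admissible and no segment is active.

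**Lemma 5.** *(a) On the event in (A3), every active segment of an admissible run is split within $r_T$ of a change-point.*

*(b) In an inactive segment, $|\mathbb Y^b-\mathbb S^b|\le T^{-1/5}$ whenever $b$ is farther than $T^{1/2}$ from all change-points.*

*(c) If $k/M\to0$, then whp $\widehat{\mathcal B}$ contains a point within $r_T$ of each $\eta_i$.*

*Proof.* (a) The ancestors of an active segment are active. By induction, each of its ends is an end of the run or lies within $r_T$ of a change-point. A change-point farther than $r_T$ from both ends is therefore at least $T\rho^2/2$ from both.

Take a second difference of $\tilde Y$ at such a change-point, with step $\lfloor T\rho^2/2\rfloor$. By (A3), $\max|\tilde Y|\ge cT\rho^2$. Hence the largest absolute CUSUM value $c_*$ is at least $c\rho^2\sqrt T>u$. Within $T^{1/2}$ of an end, $|\mathbb Y|\le CT^{1/4}+2\Lambda$, so the split $b$ does not lie there.

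Suppose that $b$ is not a change-point. Let $t_1<b<t_2$ be its neighbours among the change-points and the ends of the segment. Then $t_2-t_1\ge T\rho^2/2$. With the appropriate sign, $\pm\tilde Y\le c_*g$, with equality at $b$. The signal part of $\tilde Y$ is linear on $[t_1,t_2]$. Writing $j=\min(b-t_1,t_2-b)$, we obtain from (5)
$$c_*T^{-3/2}(b-t_1)(t_2-b)\le\left|S(b)-\frac{(t_2-b)S(t_1)+(b-t_1)S(t_2)}{t_2-t_1}\right|\le2\Lambda\sqrt j.\tag{11}$$
Thus $c\rho^4j\le2\Lambda\sqrt j$, and $j\le r_T$. The nearer neighbour must then be a change-point.

(b) The signal differs from $f_b$ on at most $2r_T$ observations of the segment. They lie in arms longer than $T^{1/2}$, so they contribute $O(r_TT^{-1/4})$.

(c) Whp at least $cM$ runs have $s\le\eta_1/2$ and $e\ge(\eta_N+T)/2$. For such a run, take the last segment that contains $\eta_i$ at a distance greater than $r_T$ from both ends. Its split $b$ lies within $r_T$ of $\eta_i$.

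For these runs $c_*\ge c\sqrt T$ and $t_2-t_1\ge cT$. The first inequality in (11) then gives $c|b-\eta_i|\le|S(b)-S(\eta_i)|$. By stationarity and the ergodic theorem, $|b-\eta_i|=O_p(1)$, uniformly over these runs. Some location therefore receives at least $M/O_p(1)$ votes, which exceeds $k$ whp. ∎

### S.5 A single run

Take the rough intervals in $[0,T]$ of length at most $\ell_*$, together with the intervals $[\eta_i-T^{1/2},\eta_i+T^{1/2}]$. Two points are *linked* if they coincide or lie in the same component of the union. A point is linked to an endpoint of a run if it is linked to the rounded endpoint.

Let $\Omega$ be the event that (3), the bound in (A3) when $N\ge1$, and the following statements hold.

- **(Ω1)** Linked points are at most $21\ell_*$ apart.
- **(Ω2)** $|W(b)-W(a)|\le3u\sqrt{\max(b-a,\ell_*/u)}$ for $0\le a<b\le T$.
- **(Ω3)** $|\mathbb W|\le u-1$ whenever both arms have length at least $D_2$.
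- **(Ω4)** $|\mathbb W|\le u-1$ whenever both arms are longer than $\ell_*/u$ and the outer end of a shorter arm lies within $d$ of a change-point.

Then $P(\Omega)\to1$. Indeed, (Ω1) follows from Lemma 1(a), and (Ω2) from Borell's inequality on $\rho^{-3/2-o(1)}$ windows. Statements (Ω3) and (Ω4) follow from (G), applied to $\rho^{-3/4-o(1)}$ and $u^{O(1)}$ pairs of cells respectively.

We now work on $\Omega$. The *anchors* of a run are its endpoints $s,e$ and the change-points. A split is *long* if it is farther than $T^{1/2}$ from all change-points and both its arms are longer than $\ell_*/u$. A run is *regular* if it satisfies four conditions:

- **(R1)** It is admissible.
- **(R2)** It makes at most one long split.
- **(R3)** If it makes a long split, its anchors are pairwise at least $D_3$ apart.
- **(R4)** Any two exceedances of length at least $D_1/2$ that both start at $s$, or both end at $e$, are aligned.

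**Lemma 6.** *(a) On $\Omega$, every output of an admissible run is linked to an anchor or to a long split of that run.*

*(b) Given admissible endpoints, $P(\Omega,\text{ the run makes a long split})\le\rho^{1-o(1)}$.*

*(c) $P(\Omega,\text{ the run is not regular})\le\rho^{5/4-o(1)}$.*

*Proof.* (a) Consider a split $b$ of $(s',e']$ that is not long. If it lies within $T^{1/2}$ of a change-point, it is linked to that change-point. Otherwise $|\mathbb S_{s',e'}^b|>u-1$ by Lemma 5. By symmetry, assume that the left arm is the shorter, so that $b-s'\le\ell_*/u$.

If $b-s'\ge(e'-s')/u$, then $[s',e']$ is rough and has length at most $\ell_*$. If not, the analogue of (4) gives
$$u-1<\frac{|S(b)-S(s')|}{\sqrt{b-s'}}+\frac1{\sqrt u}\,\frac{|S(e')-S(b)|}{\sqrt{e'-b}}.$$
If the last quotient is at most $4u$, then $[s',b]$ is rough. If it exceeds $4u$, then $[b,e']$ is rough, and its length is at most $\ell_*/u$ by (3) and (Ω2). In every case $b$ is linked to $s'$ or $e'$. Induction along the recursion proves (a).

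(b) Order the splits with parents before children. By Lemma 5 and (3), a long split has $|\mathbb W|>u-1$. For the first long split, both outer ends lie within $d$ of anchors. Its arms therefore belong to one of $u^{O(1)}$ pairs of cells, and (G) applies.

(c) By (Ω3), the first long split lies within $D_2+d$ of an anchor. The outer ends of a second long split thus lie within $2D_2$ of anchors. This leaves $u^{O(1)}D_2/\ell_*=\rho^{-3/4-o(1)}$ choices of cells for the four arms.

The contrast vectors of two splits in the same run are orthonormal. Either their supports are disjoint, or one has zero sum on a set where the other is constant. A signed sum of the two statistics therefore has variance 2 and exceeds $2(u-1)$. By (G), condition (R2) fails with probability at most $\rho^{2-3/4-o(1)}$.

Condition (R1) fails with probability $O(\rho^2)$. By (b), condition (R3) fails with probability at most $\rho^{1/4}\rho^{1-o(1)}$. By Lemma 2(c), condition (R4) fails with probability at most $\rho^{4/3-o(1)}$. ∎

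By (Ω3) and (Ω4), the long split $\beta$ of a regular run has a shorter arm of length less than $D_2$, whose outer end lies within $d$ of $s$ or $e$. Call the split *proper* if this arm has length at least $D_1$, and *left* or *right* according to which arm is shorter. For a left proper split of $(s',e']$, we have $|s'-s|\le d$, and $e'-s'\ge D_3/2$ by (R3).

More generally, let $(s',e']$ be an inactive segment with $e'-s'\ge D_3/2$. Let $D_1\le t-s'\le D_2$, with $t$ farther than $T^{1/2}$ from all change-points. If $a',b'\in[0,T]$ satisfy $|a'-s'|,|b'-t|\le\rho^{1/5}(t-s')$, then (3), (4), (Ω2) and Lemma 5(b) give
$$|\mathbb Y_{s',e'}^t-X(a',b')|\le\rho^{1/10-o(1)}<u^{-2}.\tag{12}$$
In particular, a left proper split yields an exceedance $(s,\beta)$. Symmetrically, a right proper split yields an exceedance $(\beta,e)$.

### S.6 Agreement between runs

**Lemma 7.** *Fix $K$. Whp the following statements, and their time reversals, hold for every $K$-peak.*

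*(a) Every regular run with $s\in J_1^+$ and $e-s\ge D_3$ makes a left proper split $\beta$ with $(s,\beta)\in\mathcal N$.*

*(b) All left proper splits with $(s,\beta)\in\mathcal N$ lie within $T^{1-\gamma}/2$ of the point $\theta$ in (9). Under (B2)(i), they all coincide.*

*Proof.* (a) Choose $b'$ with $(s,b')\in\mathcal N$ and $|X(s,b')|>u_+$. By Lemma 3, all other anchors are at least $D_3$ from $s$.

Suppose the run has no left proper split. Then each of its outputs lies within $2D_1$ of $s$ or within $2D_2$ of another anchor. So BS stops on a segment $(s',e']$ with $|s'-s|\le2D_1$ and $e'-s'\ge D_3/2$. This segment is inactive by Lemma 5(a). By (12), its absolute CUSUM value at $\lfloor b'\rfloor$ exceeds $u$, a contradiction.

Hence a left proper split $\beta$ exists. By (R4), $(s,\beta)$ is aligned with $(s,b')$. By Lemma 3, it lies in $\mathcal N$.

(b) Let $\beta$ split $(s',e']$, and put $c_*=\sigma\mathbb Y_{s',e'}^\beta$. By (12) and Lemmas 3 and 4, $u<c_*<u+2$. We have $\sigma\tilde Y\le c_*g$, with equality at $\beta$, and $g$ lies below its tangent there. The signal is constant near the peak, so
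$$\sigma\{S(t)-S(\beta)\}\le\kappa(t-\beta)\qquad\text{for integers }|t-b|\le h/2,\tag{13}$$
where $\kappa=c_*g'(\beta)+\sigma(\bar y-f_\beta)$. Now $g'(\beta)=\{1+O(1/u)\}/(2\sqrt h)$ and $|\bar y-f_\beta|\le Cu/\sqrt{D_3}$. Hence $\kappa=\kappa_0\{1+O(1/u)\}$.

Add (13) at $t=\lfloor\theta\rfloor$ to (9) at $t=\beta$, and use (3). This gives
$$\big(u^{-1/2}\kappa_0-|\kappa-\kappa_0|\big)|\beta-\theta|\le5T^{1/2-\gamma}.$$
Therefore $|\beta-\theta|\le CT^{1/2-\gamma}\sqrt{h/u}=o(T^{1-\gamma})$.

Now assume (B2)(i), and suppose that two such splits $\beta<\beta'$ exist. Put $\nu=\lfloor T\rho\rfloor$. One of the $O(1/\rho)$ windows $[i\nu,(i+2)\nu]$ contains both splits and lies within $h/2$ of $b$. By (13), the least concave majorant of $\sigma S$ on this window touches the walk at $\beta$ and $\beta'$. At both points it has a supporting slope in $[0,\bar\kappa]$, where $\bar\kappa=\sqrt{K/(T\rho)}$. Almost surely no three points of the walk are collinear. So the majorant has a face of length at most $T^{1-\gamma}$ with slope in $[0,\bar\kappa]$.

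For a walk of at least $j$ independent steps with a common continuous law, the expected number of faces of length $j$ with slope in $F$ is $j^{-1}P\{S(j)/j\in F\}$ (Spitzer, 1956; Abramson and Pitman, 2011, Theorem 1). By the local limit theorem, the density of $S(j)$ is at most $C/\sqrt j$. Over all windows and both signs, the expected number of the faces just described is therefore at most
$$\frac C\rho\sum_{j\le T^{1-\gamma}}\frac{\bar\kappa}{\sqrt j}\le C\sqrt K\rho^{-3/2}T^{-\gamma/2}\longrightarrow0.\qquad∎$$

It remains to show that runs rarely agree in any other way. Call a location *distant* if it is farther than $2d$ from all change-points. By Lemma 6(a), a regular run votes for a distant location through an output linked to one of its endpoints or to its long split.

Call such a vote *principal* if the output can be taken to be linked to a proper split whose exceedance has length at least $2h_*/K$. An ordered pair of distinct regular runs is *accidental* if both vote for some distant location and the vote of the first is not principal.

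**Lemma 8.** *For two given runs, $P(\Omega,\text{ the pair is accidental})\le C\rho^2/K+o(\rho^2)$, where $C$ does not depend on $K$.*

*Proof.* There are three cases.

*Both outputs are linked to endpoints.* These endpoints are within $3d$ of each other, which has probability $O(\rho^{3/2})$. Their components contain no change-point. Either the endpoints are within $3T\rho^3$ of each other, or one of the components has length at least $T\rho^3$. By Lemma 1(b), this case has probability at most $C\rho^3+\rho^{5/2-o(1)}$.

*One output is linked to a long split $\beta$, and the other to an endpoint or to a long split that is not proper.* The latter run then has an endpoint within $2D_1$ of $\beta$. Condition on the data and on the former run. By Lemma 6(b), the probability is at most $\rho^{1-o(1)}\cdot C\rho^{5/4}$.

*Both outputs are linked to proper splits.* Each of the two exceedances has one end at an endpoint of its run, and these endpoints are within $3D_2$ of each other. Given the endpoints, there are $u^{O(1)}$ possible pairs of cells. By Lemma 2(c), non-aligned pairs contribute at most $\rho^{3/4}\rho^{4/3-o(1)}=o(\rho^2)$.

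For an aligned pair, the first exceedance lies in an $h$-box $Q$ with $h\le2h_*/K$, and the second lies in a box $Q'$ of comparable scale. Independently of $W$, the two runs have endpoints in the projections of $Q$ and $Q'$ with probability at most $C\{h/(Tu^2)\}^2$. By Lemma 2(b) with $L=0$, the total over dyadic $h$ is at most
$$C\sum_{h\le2h_*/K}\frac{h_*}h\Big(\frac h{Tu^2}\Big)^2\le\frac{C\rho^2}K.\qquad∎$$

### S.7 Proofs of the main results

**Proof of Proposition 1.** By (7), $EA_i=E\int e^{-R}=2$. Since $E\{(k-1)/\Gamma_i\}=1$, also $EH_i=2$. The bounds $0<xy/(x+y)\le(x+y)/4$ give $3/4\le\vartheta_k<1$. The function $xy/(x+y)$ is Lipschitz and $(k-1)/\Gamma_i\to1$ in $L^1$, so $\vartheta_k\to\vartheta_\infty$.

Each half of $R$ is a diffusion with unit diffusion coefficient and drift $\frac12\coth(R/2)$. By Itô's formula, $e^R-1$ is a three-dimensional Bessel process run with the clock $\int e^{2R}$. The total local times of a three-dimensional Bessel process started at zero form a squared Bessel process of dimension two (Williams, 1974). Given $\zeta$, it follows that
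$$A_i\ \overset d=\ \int_0^{e^\zeta-1}\frac{\|B_4(a)\|^2}{(1+a)^2}\,da,$$
where $B_4$ is a four-dimensional Brownian motion.

By Jensen's inequality, $A_i$ is conditionally smaller in convex order than $E(A_i\mid\zeta)G_i$, where $G_1,G_2$ are independent $\chi_4^2/4$ variables. The ratio $G_1/(G_1+G_2)$ is Beta$(2,2)$ and independent of $G_1+G_2$. Since $xy/(x+y)$ is concave,
$$E\frac{A_1A_2}{A_1+A_2}\ge2E\frac{G_1G_2}{G_1+G_2}=\frac45.$$
Hence $\vartheta_\infty\le4/5$. ∎

**Proof of Theorem 2.** First let $\lambda>0$, so that $M\rho\asymp k$. Fix $\delta\in(0,1/5)$, with $\delta<1/(5k_0)$ if $k_0$ is finite. Fix $K$.

Consider the event that the conclusions of Lemmas 3, 4(b), 5 and 7 hold, together with $\Omega$ and the following:

- no exceedance is longer than $Kh_*$;
- at most $\delta k$ runs are irregular;
- at most $\delta k^2$ pairs are accidental.

By Lemmas 2(a), 6(c) and 8 and Markov's inequality, this event has probability at least $1-C/(\delta K)-o(1)$. We work on it.

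Give each $K$-peak two *sites*. The first is the point $\theta$ near $b$, with counts
$$V_1^\pm=\#\{m:s_m\in J_1^\pm,\ e_m-s_m\ge D_3\}.$$
The second is the corresponding point near $a$, with counts $V_2^\pm$ defined through $e_m\in J_2^\pm$.

*Lower bound.* By Lemma 7, all regular runs counted in $V_i^+$ vote for a common output within $T^{1-\gamma}$ of the site. This output belongs to $\widehat{\mathcal B}$ if $V_i^+\ge k+\lfloor\delta k\rfloor$.

*Upper bound.* Take a distant point of $\widehat{\mathcal B}$. Suppose it receives $n_1$ principal votes and $n_2$ other votes from regular runs. Then
$$n_1+n_2-1\ge(1-\delta)k-1\ge k/4,\qquad n_2(n_1+n_2-1)\le\delta k^2.$$
Hence $n_2\le4\delta k$ and $n_1\ge(1-5\delta)k$. The principal votes come from proper splits within $2d$ of the point. By Lemma 3, these splits belong to one $K$-peak and to one side of it. The point therefore lies within $3d$ of a site with $V_i^-\ge(1-5\delta)k$.

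*Limit of the counts.* Given $W$, a run is counted in $V_1^\pm$ with probability $\{2(1-a/T)+o(1)\}|J_1^\pm|/T$. It is counted in $V_2^\pm$ with probability $\{2a/T+o(1)\}|J_2^\pm|/T$, and at two different sites with probability $O_p(\rho^2)$. By Lemma 4(a), the conditional means divided by $k-1$ converge jointly in distribution to
$$2\lambda(1-x)\tau A_1\qquad\text{and}\qquad2\lambda x\tau A_2.$$

If $k_0$ is finite, then $V_i^+=V_i^-$ whp, and in the limit the counts are conditionally independent Poisson variables. If $k_0=\infty$, each count differs from its conditional mean by $o_p(k)$. Recall that $P\{\operatorname{Poisson}(\mu)\ge k\}=P(\Gamma_i\le\mu)$. In both cases, the limiting conditions for the two sites to be reported are
$$1/\tau\le2\lambda(1-x)H_1\qquad\text{and}\qquad1/\tau\le2\lambda xH_2.\tag{14}$$
For finite $k_0$, the lower and upper bounds agree. For $k_0=\infty$, the limiting mean number of sites on which they disagree is $O(\delta)$. Let $K\to\infty$ and then $\delta\to0$.

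The pairs $(x,1/\tau)$ now form a Poisson process of constant intensity $1/4$ on $[0,1]\times(0,\infty)$. By (14), the mean number of reported sites is
$$\frac14\int_0^1\{2\lambda(1-x)EH_1+2\lambda xEH_2\}\,dx=\lambda.$$
The mean number of peaks with both sites reported is
$$\frac\lambda2E\int_0^1\min\{(1-x)H_1,xH_2\}\,dx=\frac\lambda4E\frac{H_1H_2}{H_1+H_2}=(1-\vartheta_{k_0})\lambda.$$
So the numbers of peaks with one and with two reported sites converge jointly to $(P_1,P_2)$.

*Post-processing.* The set $\widehat{\mathcal B}$ consists of groups of diameter at most $6d=o(D_1)$. There is one group at each reported site and, by Lemma 5(c), one within $2d$ of each change-point. The two sites of a peak are at a distance of exact order $h_*$ in probability. All other distances between groups are of exact order $T$. Post-processing therefore keeps one point per group in case (i), and merges the two groups of a peak in case (ii). This proves the theorem for $\lambda>0$.

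If $\lambda=0$, add runs until $\lambda_T\to\epsilon>0$. This can only enlarge $\widehat{\mathcal B}$, so distant points occur with limiting probability at most $\epsilon$. Since $\epsilon$ is arbitrary, Lemma 5(c) completes the proof. ∎

**Proof of Theorem 1.** It suffices to consider sequences along which $k\to k_0\in\{2,\dots,\infty\}$ and $\lambda_T\to\lambda\in[0,\infty]$. For $0<\lambda<\infty$, apply Theorem 2 and Proposition 1, noting that $\widehat{\mathcal B}=\emptyset$ exactly when $\widehat N=0$. For fixed $k$, the set $\widehat{\mathcal B}$ increases with $M$. Adding runs when $\lambda=0$, and deleting runs when $\lambda=\infty$, gives the limits 1 and 0 respectively. ∎
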